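# A Short Proof of the Convergence Criterion for Generalized Value Iteration With Finite Approximation Errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper gives a short proof of the criterion of Wei and Liu for undiscounted value iteration with iteration-dependent relative errors. The system is controllable in finitely many steps, the utility is positive definite, the iterates are nonnegative, and each exact iterate at the next state is bounded by a multiple of the utility. If the criterion holds with a uniform margin, as the original proof requires, one induction with a fixed constant bounds the upper limit of the approximate iterates by an explicit multiple of the optimal cost. Without a uniform margin, the iterates still enter and stay in a finite neighborhood of the optimal cost at each state. The proofs use no error expansion, ratio test, case distinction, or convergence theorem for exact value iteration. Examples show that the constant is attained and that the multiplicative bound can fail without the margin.

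**Keywords:** Adaptive dynamic programming, value iteration, approximation error, nonlinear system, optimal control.

## 1. INTRODUCTION

Adaptive dynamic programming (ADP) replaces the exact updates of dynamic programming by approximate ones, so the error of one iteration enters all later iterations. In discounted problems, contraction keeps the accumulated error bounded (Bertsekas and Tsitsiklis [1996]). Undiscounted problems need another mechanism.

Exact undiscounted value iteration is studied in Al-Tamimi et al. [2008], Bertsekas [2015] and Granzotto et al. [2026]. Lincoln and Rantzer [2006] bounded the optimal cost at the next state by a multiple of the utility, and used this to compare the iterates with multiples of the optimum. Grüne and Rantzer [2008] used conditions of this kind on finite horizon costs. Liu and Wei [2013a] treated a uniform relative error. Heydari [2014] gave a short comparison proof for a different error model, in which additive errors are bounded by a fraction of the utility at zero control.

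Wei and Liu [2014] allowed both a positive semi-definite initial function and a relative error that varies with the iteration; see also Wei et al. [2014]. The main result of Wei and Liu [2014], their Theorem 4, is a criterion for convergence to a finite neighborhood of the optimum. Its proof expands the accumulated error as a sum of products, estimates two series, and invokes the convergence of the exact algorithm from Liu and Wei [2013b]. We know of no simpler earlier proof of this criterion.

In this paper, the criterion is proved directly from the definitions. First, we show that it forces the error factors to be bounded. Second, under the uniform margin used in the original proof, we show that one fixed multiple of the exact iterate always dominates the approximate iterate. Third, we use finite-step controllability to prove the theorem as originally stated, with no uniform margin. Finally, scalar examples show the limits of these results.

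## 2. PROBLEM FORMULATION

Consider the system

$$x_{k+1}=F(x_k,u_k),\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb R^m. \tag{1}$$

For a control sequence $\underline u_0=(u_0,u_1,\ldots)$ and a real-valued utility $U$, the performance index function and its optimum are

$$J(x_0,\underline u_0)=\sum_{k=0}^{\infty}U(x_k,u_k),\qquad J^*(x_0)=\inf_{\underline u_0}J(x_0,\underline u_0). \tag{2}$$

**Assumption 1.** $F(0,0)=0$, $U(0,0)=0$, and $U(x,u)>0$ for $(x,u)\ne(0,0)$. System (1) is controllable, that is, any state can be steered to any other in finitely many steps.

In particular, $J^*$ is finite. Wei and Liu [2014] do not define controllability, so we take the standard meaning. Remark 1 covers the weaker reading in which only finite-cost controls are assumed to exist. The remaining parts of their Assumption 1 are not needed.

## 3. GENERALIZED VALUE ITERATION WITH FINITE APPROXIMATION ERRORS

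### 3.1 Description of the Algorithm and the Convergence Criterion

Let $V_0=\hat V_0=\Psi$, where $\Psi\ge0$ and $\Psi(0)=0$. The exact algorithm is

$$V_{i+1}(x)=\min_u\{U(x,u)+V_i(F(x,u))\}, \tag{3}$$

and $v_i(x)$ denotes a minimizer. As in Wei and Liu [2014], the minima in the algorithm are taken to be attained. Clearly $V_i\ge0$.

The approximate algorithm computes an approximation $\hat V_{i+1}$ of the target

$$\Upsilon_{i+1}(x)=\min_u\{U(x,u)+\hat V_i(F(x,u))\}. \tag{4}$$

The errors in the control law and in the function update are measured together by a constant $\vartheta_{i+1}>0$ with $0\le\hat V_{i+1}\le\vartheta_{i+1}\Upsilon_{i+1}$. Nonnegativity of the iterates is implicit in the original paper, which uses it in the proof of its Theorem 1. Thus, for all $i\ge0$, $x$ and $u$,

$$0\le\hat V_{i+1}(x)\le\vartheta_{i+1}\big(U(x,u)+\hat V_i(F(x,u))\big). \tag{5}$$

Let $0<\varphi_i<\infty$ be constants such that, for all $i\ge0$, $x$ and $u$,

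$$V_i(F(x,u))\le\varphi_iU(x,u). \tag{6}$$

The criterion of Wei and Liu is

$$0<\vartheta_{i+1}\le q_i\,\frac{\varphi_i+1}{\varphi_i},\qquad 0<q_i<1,\qquad i=0,1,\ldots. \tag{7}$$

Their Theorem 4 states that $\hat V_i$ then converges to a finite neighborhood of $J^*$, that is,

$$\limsup_{i\to\infty}|\hat V_i(x)-J^*(x)|<\infty\quad\text{for every }x. \tag{8}$$

The sequence itself need not have a limit (Example 1). Write

$$q=\sup_i q_i,\qquad \bar\vartheta=\sup\{1,\vartheta_1,\vartheta_2,\ldots\}.$$

The original proof takes $q<1$ and $\bar\vartheta<\infty$ for granted, and bounds $\limsup_i\hat V_i$ by a constant multiple of $J^*$. We prove both this multiplicative bound (Theorem 1) and statement (8) for arbitrary $q_i\in(0,1)$ (Theorem 2).

### 3.2 Properties of the Algorithm

We first check that boundedness of the error factors is not an extra assumption.

**Lemma 1.** If Assumption 1, (6) and (7) hold, then $\bar\vartheta<\infty$.

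**Proof.** Fix $(x,u)$ with $y=F(x,u)\ne0$. Then $V_1(y)\ge U(y,v_0(y))>0$. For $i\ge1$, using (6) at index $0$, then (3), then (6) at index $i$, we get

$$0<\frac{V_1(y)}{1+\varphi_0}\le\inf_wU(y,w)\le V_i(y)\le\varphi_iU(x,u).$$

So the $\varphi_i$ are bounded away from zero, and $\vartheta_{i+1}<1+1/\varphi_i$ is bounded. ∎

The next theorem contains the main argument.

**Theorem 1.** Let Assumption 1 and (5)–(7) hold with $q<1$, and put $c=(\bar\vartheta-1)/(1-q)$. Then, pointwise,

$$0\le\hat V_i\le(1+c)V_i\ \text{ for all }i,\qquad \limsup_{i\to\infty}\hat V_i\le(1+c)J^*. \tag{9}$$

In particular, $\limsup_i|\hat V_i-J^*|\le\max\{1,c\}J^*$.

**Proof.** Note that $c\ge0$ and $\bar\vartheta+cq=1+c$. The first bound holds for $i=0$. Suppose it holds for $i$. Fix $x$, and put $u=v_i(x)$ and $y=F(x,u)$, so that $V_{i+1}(x)=U(x,u)+V_i(y)$. By (7) and (6),

$$\vartheta_{i+1}V_i(y)\le q\Big(\frac{V_i(y)}{\varphi_i}+V_i(y)\Big)\le qV_{i+1}(x). \tag{10}$$

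By (5), the induction hypothesis and (10),

$$\hat V_{i+1}(x)\le\vartheta_{i+1}\big(V_{i+1}(x)+cV_i(y)\big)\le(\bar\vartheta+cq)V_{i+1}(x)=(1+c)V_{i+1}(x). \tag{11}$$

This proves the first bound.

Now take any control sequence of finite cost from $x_0$. For $i\ge1$, apply (3) $i$ times along its trajectory, and then apply (6) at index $0$:

$$V_i(x_0)\le\sum_{k=0}^{i-1}U(x_k,u_k)+\Psi(x_i)\le J(x_0,\underline u_0)+\varphi_0U(x_{i-1},u_{i-1}). \tag{12}$$

The last term tends to zero because the cost is finite. Taking the upper limit and then the infimum over $\underline u_0$ gives $\limsup_iV_i\le J^*$, and the second bound follows. ∎

When the $q_i$ are allowed to approach one, (9) can fail for every finite $c$ (Example 3). The theorem as originally stated is nevertheless true.

**Theorem 2** (Theorem 4 of Wei and Liu [2014]). Let Assumption 1 and (5)–(7) hold, with arbitrary $q_i\in(0,1)$. Then (8) holds. More precisely, if $\underline u_0$ steers $x_0$ to the origin in $N$ steps and is zero afterwards, then

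$$|\hat V_i(x_0)-J^*(x_0)|\le\bar\vartheta^{N}J(x_0,\underline u_0)<\infty\qquad\text{for all }i\ge N. \tag{13}$$

**Proof.** Such a sequence exists by Assumption 1, and $\bar\vartheta<\infty$ by Lemma 1. Taking $x=0$ and $u=0$ in (5) gives $\hat V_i(0)=0$ for all $i$, by induction. Applying (5) $N$ times along the trajectory therefore gives

$$0\le\hat V_i(x_0)\le\sum_{k=0}^{N-1}\bar\vartheta^{\,k+1}U(x_k,u_k)\le\bar\vartheta^NJ(x_0,\underline u_0).$$

The number $J^*(x_0)$ also lies in $[0,\bar\vartheta^NJ(x_0,\underline u_0)]$, which proves (13). ∎

**Remark 1.** Theorem 1 uses controllability only to know that $J^*$ and $\bar\vartheta$ are finite, and Lemma 1 uses it only to know that $F\not\equiv0$. Hence Theorem 1 remains valid if controllability is replaced by $J^*<\infty$ together with either $F\not\equiv0$ or $\bar\vartheta<\infty$. Under this weaker assumption, even (8) can fail when $q=1$ (Example 4).

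### 3.3 Summary and Comparison With Earlier Proofs

The table shows what replaces each part of the original argument.

| Wei and Liu [2014] | This paper |
|---|---|
| Sum-of-products error bound, proved by induction (their Theorem 2) | Inequalities (10) and (11) |
| Two series, a ratio test and a comparison lemma (their Theorem 3 and Lemma 2) | The identity $\bar\vartheta+cq=1+c$ |
| Separate treatment of $\vartheta_i<1$ (their Theorem 1) | Not needed; the $\vartheta_i$ may lie on both sides of one |
| Convergence $V_i\to J^*$, cited from Liu and Wei [2013b] | Inequality (12) |

So the proof of Theorem 1 replaces the whole original argument, including its cited part. Lemma 1 and Theorem 2 deal with the two points that argument takes for granted.

**Remark 2.** Several ingredients are due to others. Conditions like (6), and their use in comparing value functions up to a scalar factor, come from Lincoln and Rantzer [2006] and Grüne and Rantzer [2008]. Inequality (10) is their kind of estimate combined with (7). The constant $c$ has the familiar form of the error bound for a perturbed contraction (Bertsekas and Tsitsiklis [1996]). Bounding iterates along a trajectory whose terminal cost vanishes, as in (12) and Theorem 2, is the device used for exact iterations in the proof of Proposition 2 of Bertsekas [2015].

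The simplification lies in where the criterion is used. The relaxed dynamic programming argument, which Wei and Liu follow, adds a tuned multiple of (6) to equalize the coefficients of $U$ and $V_i$. This produces a new coefficient at each iteration, and the criterion is applied afterwards to that sequence. Here the criterion is applied first, in (10), where it acts as a discount factor on the inherited error. There is then no multiplier to choose and no sequence to analyze.

**Remark 3.** The finer bound at a finite iteration is not lost. Suppose all $\vartheta_i\ge1$. In (10) and (11), keep $\vartheta_{i+1}$ in place of $\bar\vartheta$ and $\vartheta_{i+1}\varphi_i/(\varphi_i+1)$ in place of $q$. This gives $\hat V_i\le(1+c_i)V_i$, where

$$c_0=0,\qquad 1+c_{i+1}=\vartheta_{i+1}\Big(1+\frac{\varphi_i}{\varphi_i+1}\,c_i\Big).$$

The bound in Theorem 2 of Wei and Liu [2014] is the solution of this recursion.

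## 4. EXAMPLE STUDIES

The following examples are not used in the proofs above. Take $n=m=1$ and

$$F(x,u)=\frac{x+u}{2},\qquad U(x,u)=|x|+|u|+\sqrt{|u|},\qquad\Psi(x)=2|x|.$$

Assumption 1 holds. Since $U(x,u)+|x+u|\ge2|x|$, with equality at $u=0$, we have $V_i(x)=2|x|$ for all $i$. Hence (6) holds with $\varphi_i=1$, and (7) reads $\vartheta_{i+1}\le2q_i$. The zero control costs $2|x|$, so (12) gives $J^*(x)=2|x|$.

**Example 1 (no limit need exist).** Let $\hat V_i=0$ for odd $i$, and $\hat V_i(x)=\Upsilon_i(x)=|x|$ for even $i\ge2$. Then (5) and (7) hold with $\vartheta_i=1$ and $q_i=3/4$. So the hypotheses imply neither convergence of $\hat V_i$ nor a positive lower bound.

In the remaining examples, let $3/4\le q_i<1$ and take the largest errors allowed:

$$\vartheta_{i+1}=2q_i,\qquad\hat V_{i+1}=2q_i\Upsilon_{i+1}.$$

The minima in (4) exist because the iterates are continuous and $U(x,u)\ge|u|$. Define $p_0=2$ and $p_{i+1}=q_i(2+p_i)$. We claim that

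$$\hat V_i(x)\ge h_i(x):=\min\{p_i|x|,\sqrt{|x|}\}. \tag{14}$$

This is clear for $i=0$. The function $h_i$ is increasing and concave in $|x|$ and vanishes at zero, so it is subadditive. Hence $h_i(x/2)\le h_i(F(x,u))+\sqrt{|u|}$. If (14) holds for $i$, then

$$\hat V_{i+1}(x)\ge2q_i\big(|x|+h_i(x/2)\big)\ge\min\{p_{i+1}|x|,\sqrt2\,q_i\sqrt{|x|}\}\ge h_{i+1}(x),$$

which proves the claim.

**Example 2 (the constant is attained).** Let $q_i=q\in[3/4,1)$. Then $1+c=q/(1-q)$ and $p_i\to2q/(1-q)$. By (9) and (14), $\hat V_i(x)\to(1+c)J^*(x)$ whenever $|x|\le(1-q)^2/(4q^2)$.

**Example 3 (Theorem 1 needs $q<1$).** Let $q_i=(i+3)/(i+4)$. Then $p_i=i+2$, so $\liminf_i\hat V_i(x)\ge\sqrt{|x|}$. No constant multiple of $J^*(x)=2|x|$ dominates this near the origin.

**Example 4 (stabilizability does not suffice for Theorem 2).** Keep $U$, $\Psi$ and the $q_i$ of Example 3, but let $F(x,u)=x/2$. This system is exponentially stable but not controllable. Again $V_i(x)=J^*(x)=2|x|$ and $\varphi_i=1$. Now $\hat V_i(x)=p_i|x|=(i+2)|x|$, so (8) fails at every $x\ne0$.

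## 5. CONCLUSION

Under Assumption 1 and conditions (5) and (6), the criterion of Wei and Liu has been proved without appeal to any earlier result. If $\sup_iq_i<1$, a two-line induction and one trajectory estimate give $\limsup_i\hat V_i\le\frac{\bar\vartheta-q}{1-q}J^*$, and this bound is attained in an example. For arbitrary $q_i\in(0,1)$, finite-step controllability still gives a finite neighborhood at each state, although a multiplicative bound may fail.

## REFERENCES

A. Al-Tamimi, F.L. Lewis, and M. Abu-Khalaf. Discrete-time nonlinear HJB solution using approximate dynamic programming: convergence proof. *IEEE Transactions on Systems, Man, and Cybernetics, Part B*, 38(4): 943–949, 2008.

D.P. Bertsekas. Value and policy iteration in optimal control and adaptive dynamic programming. arXiv:1507.01026, 2015.

D.P. Bertsekas and J.N. Tsitsiklis. *Neuro-Dynamic Programming.* Athena Scientific, Belmont, MA, 1996.

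M. Granzotto, R. Postoyan, D. Nešić, L. Buşoniu, and J. Daafouz. Value iteration with stopping criterion: finite iterations, stability, and near-optimality guarantees. arXiv:2606.23229, 2026.

L. Grüne and A. Rantzer. On the infinite horizon performance of receding horizon controllers. *IEEE Transactions on Automatic Control*, 53(9): 2100–2111, 2008.

A. Heydari. Theoretical and numerical analysis of approximate dynamic programming with approximation errors. arXiv:1412.6095, 2014.

B. Lincoln and A. Rantzer. Relaxing dynamic programming. *IEEE Transactions on Automatic Control*, 51(8): 1249–1260, 2006.

D. Liu and Q. Wei. Finite-approximation-error-based optimal control approach for discrete-time nonlinear systems. *IEEE Transactions on Cybernetics*, 43(2): 779–789, 2013a.

D. Liu and Q. Wei. Generalized adaptive dynamic programming algorithm for discrete-time nonlinear systems: convergence and stability analysis. In *Proceedings of the Third IEEE International Conference on Information Science and Technology*, Yangzhou, China, 134–141, 2013b.

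Q. Wei and D. Liu. Nearly optimal control scheme for discrete-time nonlinear systems with finite approximation errors using generalized value iteration algorithm. In *Preprints of the 19th IFAC World Congress*, Cape Town, South Africa, 2014.

Q. Wei, F.-Y. Wang, D. Liu, and X. Yang. Finite-approximation-error-based discrete-time iterative adaptive dynamic programming. *IEEE Transactions on Cybernetics*, 44(12): 2820–2833, 2014.
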